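# MULTI-OBJECTIVE SIMULATION OPTIMIZATION ON FINITE SETS WITH SHARED SEEDS: EXACT RATES AND THE PRICE OF COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the Pareto set from $r$ simulated systems with $d$ objectives when systems may share random number seeds. For nondegenerate light-tailed output, static sampling, and linear unbiased estimators, we obtain the exact decay rate of the misclassification probability. This removes both the independence assumption and the scalarized surrogate event from a theorem of Feldman, Hunter, and Pasupathy. We then compare the best way of sharing seeds with the best allocation under ordinary common random numbers, both chosen with knowledge of the output distribution. For $d\ge3$, the worst-case ratio of their rates is exactly $(r+1)/2$. For normal output and fixed $d\ge3$, it is $(1+o(1))\ln^2r$. For normal output and $d=2$, it is bounded by an absolute constant if there is no indifference zone, and is again $(1+o(1))\ln^2r$ if there is one.

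## 1 INTRODUCTION

Stochastic simulation is often used to compare a finite list of systems on conflicting criteria. A hospital, for instance, may compare staffing plans on expected waiting time, overtime, and cost. The aim in such a *multi-objective simulation optimization* (SO) problem is to find the *Pareto set* of non-dominated systems. An analyst would naturally test the staffing plans on the same simulated patient arrivals. This practice, known as *common random numbers* (CRN), can remove much of the noise from a comparison, but it makes the estimators of different systems dependent.

The large deviations theory of Pareto set selection excludes such dependence. Following Glynn and Juneja (2004), Feldman, Hunter, and Pasupathy (2015, Theorem 2) derive the decay rate of a misclassification probability for independently simulated systems. They replace the false inclusion event by a surrogate based on Chebyshev scalarization. Feldman and Hunter (2018) treat the unmodified event with two objectives, and Applegate et al. (2020) characterize the exact rate-optimal allocation with three or more. Crepon, Garivier, and Koolen (2024) solve the inner optimization problem in polynomial time for fixed $d$ and normal output with identity covariance. All of these results assume independence across systems. Table 1 places them beside work that allows dependence.

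Table 1: Representative work on sampling allocation, classified by the use of seeds and the number of objectives.

| Use of seeds | One objective | Two or more objectives |
|---|---|---|
| No sharing | Glynn and Juneja (2004) | Feldman et al. (2015), Feldman and Hunter (2018), Applegate et al. (2020), Crepon et al. (2024) |
| One common sequence | Chick and Inoue (2001), Fu et al. (2007), Görder and Kolonko (2019) | this paper |
| Sharing within arbitrary groups | Saad, Blanchard, and Verzelen (2023) | this paper |

Once seeds may be shared, the sample sizes no longer determine the rate. One must also decide which of the $2^r-1$ groups of systems is run on each seed. We take this description of a design, and its least squares estimator, from the multifidelity estimation work of Schaden and Ullmann (2020); see also Croci, Willcox, and Wright (2023).

Theorem 1 gives the exact rate for every such design, by standard large deviations arguments. The resulting optimal rate is never below the optimum for independent sampling, and can exceed it by an arbitrary factor. Our main result, Theorem 2, determines how much of this optimal rate is retained by ordinary CRN, which needs only an allocation vector. Table 2 summarizes the answer. We know of no earlier bounds on this ratio for Pareto set selection.

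Table 2: Worst-case ratio of the optimal rate to the optimal rate under ordinary CRN, for static designs and linear unbiased estimators under the assumptions of §1.2. Asymptotics are for fixed $d$ as $r\to\infty$.

| Output | Objectives | Worst-case ratio |
|---|---|---|
| Light-tailed | $d\ge3$ | exactly $(r+1)/2$ |
| Normal | $d\ge3$, or $d=2$ with an indifference zone | $(1+o(1))\ln^2r$ |
| Normal | $d=2$ without an indifference zone | at most $432$ |

### 1.1 Problem Formulation

Let $r\ge2$, $d\ge2$, and $[r]=\{1,\dots,r\}$. System $\ell$ has mean $y_\ell=(y_{\ell1},\dots,y_{\ell d})$, and $y=(y_1,\dots,y_r)\in\mathbb R^{rd}$. We consider

$$\text{Problem P: Find }\ \arg\min_{\ell\in[r]}\,(y_{\ell1},\dots,y_{\ell d}).$$

Its solution $\mathcal P$ consists of the systems $i$ for which no $\ell$ has $y_\ell\le y_i$ and $y_\ell\ne y_i$. Inequalities between vectors are componentwise.

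We use the indifference zone of Feldman et al. (2015). Let $\delta\in\mathbb R^d$ be either zero or positive in every component; we write the latter as $\delta>0$. Define

$$\mathcal N_i(\delta)=\{\ell:|y_{\ell k}-y_{ik}|\le\delta_k\text{ for all }k\},\qquad \mathcal P(\delta)=\bigcup_{i\in\mathcal P}\mathcal N_i(\delta).$$

After $n$ simulation runs we estimate $y$ and return the systems estimated as non-dominated. A misclassification occurs if some $i\in\mathcal P$ is excluded by a system outside $\mathcal N_i(\delta)$, or if a system outside $\mathcal P(\delta)$ is included. We seek the sampling plan under which the probability of this event decays fastest. As usual for rate-optimal allocations, the optimum is a benchmark that depends on the true output distribution.

### 1.2 Assumptions

A seed determines a random vector $Y=(Y_1,\dots,Y_r)$ with mean $y$. Running system $\ell$ on that seed reveals $Y_\ell$ at unit cost. Different seeds give independent copies of $Y$. Write $N=Y-y$.

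**Assumption 1** No Pareto system has the same mean as another system on any objective.

**Assumption 2** The moment generating function of $N$ is finite near the origin, and the covariance matrix $\Sigma$ of $N$ is nonsingular.

**Assumption 3** The interior $\mathcal O$ of the convex hull of the support of $Y$ contains a point $x^\circ$ with $x_1^\circ=\dots=x_r^\circ$.

Assumptions 2 and 3 hold for every nonsingular normal distribution. They also follow from Assumptions 2–4 of Feldman et al. (2015). We do not assume independence across systems or across objectives.

For a random vector $X$, let $\Lambda_X^*(v)=\sup_\theta\{\langle\theta,v\rangle-\ln \mathrm E e^{\langle\theta,X\rangle}\}$. Directly from this definition, every linear map $B$ satisfies

$$\Lambda^*_{BX}(Bv)\le\Lambda^*_X(v).\tag{1}$$

For $S\subseteq[r]$, let $x_S=R_Sx$ be the restriction of $x\in\mathbb R^{rd}$ to the systems in $S$. Let $\Sigma_S$ be the covariance of $N_S$, and write $\Lambda_S^*=\Lambda^*_{N_S}$. The symbol $\preceq$ denotes the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm.

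## 2 SEED SHARING IN MULTI-OBJECTIVE SIMULATION

### 2.1 Designs and Estimators

A *design* is a family $\beta=(\beta_S)$ of nonnegative numbers, indexed by the nonempty groups $S\subseteq[r]$, such that

$$\sum_S|S|\beta_S=1,\qquad \alpha_\ell:=\sum_{S\ni\ell}\beta_S>0\ \text{ for all }\ell .$$

Group $S$ receives $\lfloor n\beta_S\rfloor$ seeds of its own, and all of its systems are run on each of them. Thus $\alpha_\ell$ is the budget share of system $\ell$. Let $\bar Y_S$ be the sample mean of $Y_S$ over these seeds. Sums over $S$ involving sample means run over the groups with $\beta_S>0$.

A *linear unbiased estimator* is $\hat Y=\sum_SC_S\bar Y_S$, where $C=(C_S)$ are fixed matrices with $\sum_SC_SR_S=I$. The usual sample means are of this form, up to rounding of the sample sizes. So is the generalized least squares (GLS) estimator, given by

$$C_S=\beta_SJ^{-1}R_S^\top\Sigma_S^{-1},\qquad J=\sum_S\beta_SR_S^\top\Sigma_S^{-1}R_S .$$

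Independent sampling uses only singleton groups. A design is *nested* if the groups it uses form a chain under inclusion. Nested designs are ordinary CRN: there is one sequence of seeds, and system $\ell$ is run on the first $n\alpha_\ell$ of them.

### 2.2 Information Matrices

Write $\Sigma=AA^\top$ with $A$ square. Let $P_S$ be the orthogonal projection onto the row space $V_S$ of $R_SA$, with $P_\emptyset=0$. If $u=Ah$, then $u_S^\top\Sigma_S^{-1}u_S=h^\top P_Sh$. Define

$$M(\beta)=\sum_S\beta_SP_S .$$

This matrix equals $A^\top JA$, so it is positive definite. Also $M(\beta)\preceq I$ and $\operatorname{tr}M(\beta)=d$.

For $a\in(0,\infty)^r$, order the systems so that $a_{(1)}\ge\dots\ge a_{(r)}$. Let $P_m$ be the projection for the first $m$ systems, and put $M^c(a)=\sum_ma_{(m)}(P_m-P_{m-1})$. The nested design with $\alpha=a/\sum_\ell a_\ell$ has information matrix $M^c(a)/\sum_\ell a_\ell$. The differences $P_m-P_{m-1}$ are mutually orthogonal projections that sum to $I$. Hence

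$$M^c(a)^{-1}=\int_0^\infty\big(I-P_{\{\ell:\,1/a_\ell\le t\}}\big)\,dt.\tag{2}$$

## 3 MISCLASSIFICATION EVENT FORMULATION

### 3.1 The Event and Its Scalarized Surrogate

Counting ties as errors, the misclassification event is $\mathrm{MC}(\delta)=\{\hat Y\in\mathcal E\}$, where

$$\mathcal E=\bigcup_{i\in\mathcal P}\ \bigcup_{\ell\notin\mathcal N_i(\delta)}\{x:x_\ell\le x_i\}\ \ \cup\bigcup_{j\notin\mathcal P(\delta)}\ \bigcap_{\ell\ne j}\ \bigcup_{k}\{x:x_{jk}\le x_{\ell k}\}.$$

The first part describes false exclusion and the second false inclusion. As in Applegate et al. (2020), choosing one objective $k$ for each $\ell$ expresses $\mathcal E$ as a finite union of closed convex polyhedra. Call this family $\mathcal F$. Each member has nonempty interior and contains $x^\circ$.

Feldman et al. (2015) replace the inclusion part by the set on which

$$\max_kw_kx_{jk}\le\min_{i\in\mathcal P(\delta)}\max_kw_kx_{ik}$$

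for some $j\notin\mathcal P(\delta)$ and some $w$ in a finite set of positive weights. On this set, a system outside $\mathcal P(\delta)$ minimizes the scalarized objective, so no system strictly dominates it. The surrogate is therefore a subset of $\mathcal E$, and its rate is an upper bound on the true rate. We work with $\mathcal E$ itself.

### 3.2 Reformulation with Two Objectives

When $d=2$ and $\delta=0$, comparisons of at most three systems suffice. This is the phantom Pareto reduction of Hunter and McClosky (2016) and Feldman and Hunter (2018). We state it in a form that does not involve the sampling distribution.

**Lemma 1** Let $d=2$ and $\delta=0$. Under Assumption 1 there is a finite union $\mathcal E'\supseteq\mathcal E$ of nonempty closed convex polyhedra, each constraining at most three systems, such that every segment from $y$ to a point of $\mathcal E'$ meets $\mathcal E$.

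*Proof.* Label the Pareto systems $1,\dots,p$ in increasing order of the first objective, and hence in decreasing order of the second. Let $\mathcal E'$ be the union of the following sets:

- (a) $\{x_{i+1,1}\le x_{i1}\}$ and $\{x_{i2}\le x_{i+1,2}\}$, for $1\le i<p$;
- (b) $\{x_{j1}\le x_{i+1,1},\ x_{j2}\le x_{i2}\}$, for $j\notin\mathcal P$ and $0\le i\le p$. The first inequality is omitted when $i=p$, and the second when $i=0$.

Suppose $x\notin\mathcal E'$. By (a), the Pareto systems keep their strict order on both objectives. For $j\notin\mathcal P$, let $i\le p$ be the largest index with $x_{i1}<x_{j1}$, or $0$ if there is none. By (b), $i\ge1$ and $x_{i2}<x_{j2}$. So every non-Pareto system is strictly dominated in $x$ by a Pareto system, and no Pareto system weakly dominates another. This rules out both kinds of error, so $x\notin\mathcal E$.

Next observe that if the Pareto systems keep their order weakly and $x$ lies in a set (b), then no Pareto system strictly dominates $j$. Together with Assumption 1, this shows that $y\notin\mathcal E'$.

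Let $x$ be the first point of $\mathcal E'$ on a segment starting at $y$. By continuity, the weak order holds at $x$. If $x$ lies in a set (a), one Pareto system weakly dominates its neighbor. If $x$ lies in a set (b), follow strict dominators from $j$ until reaching a system that has none. By the observation and transitivity, this system is non-Pareto. In both cases $x\in\mathcal E$. ∎

## 4 OPTIMAL ALLOCATION WITH SHARED SEEDS

We first derive the rate and then optimize it. Theorem 1 gives the exact rate, together with a concave upper bound that is attained in two important cases.

**Theorem 1** Under Assumptions 2 and 3, the following hold for every design $\beta$ and linear unbiased estimator $C$.

(i) The rate of decay of the misclassification probability is

$$-\lim_{n\to\infty}\frac1n\ln \mathrm P\{\mathrm{MC}(\delta)\}=z(\beta,C):=\inf\Big\{\sum_S\beta_S\Lambda_S^*(v^S):\ y+\sum_SC_Sv^S\in\mathcal E\Big\},$$

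where the infimum is over one vector $v^S\in\mathbb R^{d|S|}$ for each group used.

(ii) We have $z(\beta,C)\le\bar z(\beta):=\inf\{\sum_S\beta_S\Lambda_S^*(u_S):y+u\in\mathcal E\}$, and $\bar z$ is concave.

(iii) Equality holds in (ii) for independent sampling with sample means. If $Y$ is normal, equality holds for every design with the GLS estimator, and

$$\bar z(\beta)=\tfrac12\inf\{h^\top M(\beta)h:\ y+Ah\in\mathcal E\}.\tag{3}$$

*Proof.* The group means are independent. We apply Cramér's theorem, the product rule, and the contraction principle (Dembo and Zeitouni 1998, Corollary 6.1.6, Exercise 4.2.7, and Theorem 4.2.1). They show that $\hat Y-y$ satisfies a large deviations principle with the good convex rate function

$$\Psi(u)=\inf\Big\{\sum_S\beta_S\Lambda_S^*(v^S):\sum_SC_Sv^S=u\Big\}.$$

By unbiasedness, $v^S=u_S$ is feasible. With (1), this gives

$$\Psi(u)\le\sum_S\beta_S\Lambda^*_S(u_S)\le\Lambda_N^*(u).\tag{4}$$

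If $x\in\mathcal O$, then $\mathrm P\{\langle\theta,Y-x\rangle\ge0\}$ is bounded below by some $q>0$, uniformly in $\theta$. Hence $\Lambda_N^*(x-y)\le-\ln q<\infty$.

Each $F\in\mathcal F$ has nonempty interior and contains $x^\circ\in\mathcal O$, so there is a point $x^1\in\mathcal O\cap\operatorname{int}F$. For $x\in F$ and $0<s<1$, the point $x^s=(1-s)x+sx^1$ lies in $\operatorname{int}F$. Convexity gives $\limsup_{s\downarrow0}\Psi(x^s-y)\le\Psi(x-y)$. Thus $\Psi(\cdot-y)$ has the same infimum over the closed set $\mathcal E$ as over its interior. This proves (i).

Part (ii) follows from (4), since $\bar z$ is an infimum of linear functions of $\beta$.

For independent sampling, the vectors $v^{\{\ell\}}$ are just the blocks of $u$, so equality holds. For normal output, $\Lambda_S^*(v)=\frac12v^\top\Sigma_S^{-1}v$. If $u=\sum_SC_Sv^S$ with the GLS weights, then $(u_S)_S$ is an orthogonal projection of $(v^S)_S$ for the squared norm $\sum_S\beta_S(v^S)^\top\Sigma_S^{-1}v^S$. A projection does not increase the norm, so the first inequality in (4) is an equality. This proves (iii). ∎

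When $\mathcal O=\mathbb R^{rd}$, the proof also applies to the scalarized event, which is again a finite union of polyhedra with nonempty interior. With singleton groups it then gives Theorem 2 of Feldman et al. (2015).

Let $z^*$ be the supremum of $z(\beta,C)$ over all designs and linear unbiased estimators. Let $z^c$ be the same supremum restricted to nested designs. For normal output, $z^*$ is the value of the concave problem

$$\begin{aligned}\text{Problem Q: }\ &\text{maximize } z \text{ over } z \text{ and designs }\beta\\ &\text{subject to } \min_{h:\,y+Ah\in F}\tfrac12h^\top M(\beta)h\ge z\quad\text{for all }F\in\mathcal F.\end{aligned}$$

Independent sampling is a design, so $z^*$ is at least the optimal independent rate. The gain is unbounded. For example, take $\delta=0$ and $Y_{\ell k}=\ell+KZ_{0k}+Z_{\ell k}$ with independent standard normal $Z$'s. Lowering the first objective of system 2 by one produces an error, so independent sampling has rate at most $1/(2K^2)$. Running all systems on the same seeds gives a positive rate that does not depend on $K$, because $\mathcal E$ is invariant under a shift common to all systems.

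Problem Q has $2^r-1$ design variables, whereas ordinary CRN has $r$. Theorem 2 gives the price of this reduction. Let $L(r,d,\delta)$ be the smallest constant such that $z^*\le Lz^c$ for all problems satisfying Assumptions 1–3. Define $L_{\rm nor}(r,d,\delta)$ in the same way for normal $Y$.

**Theorem 2** Let $r\ge2$ and $d\ge2$.

(i) $L(r,d,\delta)\le(r+1)/2$, with equality if $d\ge3$.

(ii) $L_{\rm nor}(r,d,\delta)\le(1+\ln(1+r))(2+\ln(2rd))$.

(iii) Suppose $d\ge3$, or $d=2$ and $\delta>0$. For $r\ge4$ and $b=\lceil\ln r\rceil$,

$$L_{\rm nor}(r,d,\delta)\ge\Big(\frac b{b+1}\Big)^2\ln^2\Big(1+\frac r{b^2+1}\Big).$$

In these cases, therefore, $L_{\rm nor}=\ln^2r+O(\ln r\,\ln\ln r)$ for fixed $d$.

(iv) $L_{\rm nor}(r,2,0)\le432$.

## 5 THE PRICE OF COMMON RANDOM NUMBERS

We prove the two general upper bounds of Theorem 2 first, then the lower bounds, and finally the bi-objective bound.

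### 5.1 Upper Bound for Light-Tailed Output

Fix $(\beta,C)$, and label the systems so that $\beta_{\{1\}}\ge\dots\ge\beta_{\{r\}}$. Enlarge each group by setting $\pi(\{\ell\})=\{1,\dots,\ell\}$, and $\pi(S)=[r]$ when $|S|\ge2$. The enlarged groups form a chain. Put

$$\beta'_T=\sum_{S:\pi(S)=T}\beta_S,\qquad C'_T=\sum_{S:\pi(S)=T}C_SR_SR_T^\top .$$

Then $\sum_TC_T'R_T=I$. By Chebyshev's sum inequality, the cost of $\beta'$ is

$$c=\sum_\ell\ell\,\beta_{\{\ell\}}+r\sum_{|S|\ge2}\beta_S\le\frac{r+1}2\sum_\ell\beta_{\{\ell\}}+\frac r2\sum_{|S|\ge2}|S|\beta_S\le\frac{r+1}2 .$$

Let $(v^T)$ be feasible in Theorem 1(i) for $C'$. Restricting each $v^{\pi(S)}$ to $S$ gives a feasible family for $C$. By (1), its cost under $\beta$ is at most $\sum_T\beta_T'\Lambda_T^*(v^T)$. Hence $z(\beta'/c,C')\ge z(\beta,C)/c$, which is the inequality in Theorem 2(i). ∎

### 5.2 Upper Bound for Normal Output

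By (3), Theorem 2(ii) follows from the next matrix inequality, which does not involve the means.

**Proposition 1** For every design $\beta$ there is an allocation $\alpha'\in(0,1)^r$ with $\sum_\ell\alpha'_\ell=1$ and

$$M(\beta)\preceq(1+\ln(1+r))(2+\ln(2rd))\,M^c(\alpha').$$

The proof rounds $\beta$ at random. It uses the theorem of Lieb (1973) that, for symmetric $G$, the map $X\mapsto\operatorname{tr}\exp(G+\ln X)$ is concave on positive definite matrices. The use of this theorem to control random matrices is due to Tropp (2012). The drift inequality (7) below is an analogue of the expected residual identity for randomly pivoted Cholesky factorization (Chen et al. 2025).

*Proof.* Write $M=M(\beta)$. Give each group $S$ an independent exponential clock of rate $\beta_S$. Let $U_t$ be the union of the groups whose clocks have rung by time $t$. This is a Markov chain that moves from $U$ to $U\cup S$ at rate $\beta_S$. System $\ell$ enters at an exponential time $T_\ell$ of rate $\alpha_\ell$. Set

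$$a_\ell=\frac1{1+\min(T_\ell,r)}.$$

The density of $T_\ell$ is at most $\alpha_\ell$, so

$$\mathrm E\sum_\ell a_\ell\le\sum_\ell\Big(\alpha_\ell\ln(1+r)+\frac1{1+r}\Big)\le1+\ln(1+r).\tag{5}$$

Let $B_U=M^{1/2}(I-P_U)M^{1/2}$ and $H=\int_0^rB_{U_t}\,dt$. By (2), $M^{1/2}M^c(a)^{-1}M^{1/2}=M+H$. Since $M\preceq I$, it follows that

$$M\preceq(1+\|H\|)\,M^c(a).\tag{6}$$

It remains to bound $\|H\|$. Write $Q=I-P_U$. For every vector $x$,

$$\|(P_{U\cup S}-P_U)x\|=\|P_{U\cup S}Qx\|\ge\|P_SQx\|.$$

Thus $P_{U\cup S}-P_U\succeq QP_SQ$. Summing over $S$ gives

$$\sum_S\beta_S(B_{U\cup S}-B_U)\preceq-M^{1/2}QMQM^{1/2}=-B_U^2.\tag{7}$$

With $\eta=1/r$, define

$$G_t=\int_0^t(B_{U_s}-\eta I)\,ds,\qquad\Phi_t=\operatorname{tr}\exp\big(G_t+\ln(B_{U_t}+\eta I)\big).$$

We compute the drift of $\Phi_t$ at a state $(U,G)$. Put $B=B_U$, $X=B+\eta I$, and $\Omega=\exp(G+\ln X)$. The motion of $G$ contributes $\operatorname{tr}\Omega(B-\eta I)$.

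For the jumps, let $\mathcal D$ be the derivative at $X$ of $X'\mapsto\operatorname{tr}\exp(G+\ln X')$. The matrix logarithm and the trace exponential are monotone, so the linear functional $\mathcal D$ is monotone. By Lieb's theorem and (7), the jumps contribute at most

$$\mathcal D\Big(\sum_S\beta_S(B_{U\cup S}-B)\Big)\le-\mathcal D(B^2)=-\operatorname{tr}\Omega X^{-1}B^2 .$$

The last equality holds because $B^2$ commutes with $X$. The total drift is therefore at most

$$\operatorname{tr}\Omega\,(B-\eta I-X^{-1}B^2)=-\eta^2\operatorname{tr}\Omega X^{-1}\le0 .$$

All quantities are bounded on $[0,r]$, so Dynkin's formula gives $\mathrm E\Phi_r\le\Phi_0=\operatorname{tr}(M+\eta I)=2d$. On the other hand $G_r=H-I$, so $\Phi_r\ge\eta e^{\|H\|-1}$. Jensen's inequality now yields

$$\mathrm E(1+\|H\|)\le2+\ln(2rd).\tag{8}$$

By the Cauchy–Schwarz inequality, the mean of $\big((1+\|H\|)\sum_\ell a_\ell\big)^{1/2}$ is at most the square root of the product of the bounds in (5) and (8). Choose an outcome at which this variable does not exceed its mean, put $\alpha'=a/\sum_\ell a_\ell$, and apply (6). ∎

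### 5.3 Lower Bounds

Both lower bounds come from one construction. It makes the false inclusion of a single system depend, in effect, on an average over all $r$ systems.

**Lemma 2** Suppose $d\ge3$, or $d=2$ and $\delta>0$. Let $\varepsilon\in\mathbb R^r$ be a centered exchangeable random vector whose moment generating function is finite near zero and whose support has convex hull $\mathbb R^r$. Suppose $v\in\mathbb R^r$ has coordinate average $\Delta>0$, and that for some $\zeta>0$,

$$\Lambda^*_{(\varepsilon_1,\dots,\varepsilon_m)}(v_1,\dots,v_m)\le\zeta m,\qquad m=1,\dots,r.\tag{9}$$

Put $\bar\varepsilon_b=(\varepsilon_1+\dots+\varepsilon_b)/b$. There are problems indexed by large $K$ that satisfy Assumptions 1–3, are normal if $\varepsilon$ is normal, and have the following properties as $K\to\infty$:

- (a) $\limsup z^c\le\zeta$;
- (b) $\liminf z^*\ge\Lambda^*_{\bar\varepsilon_b}(\Delta)/(b+1)$ for $1\le b\le r-2$;
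- (c) $\liminf z^*\ge\Lambda^*_{\varepsilon_1}(\Delta)$ if $d\ge3$.

*Proof.* **Noise.** Let $p=r-1$, and read system indices modulo $r$. Let $W_\ell$ and $Z_{\ell k}$ $(k\ge3)$ be independent standard normals, independent of $\varepsilon$. For $x\in\mathbb R^{rd}$, write $\tilde x_i=x_{i1}$ for $i\le p$, and $\tilde x_r=-px_{r1}$. Define $N$ by

$$\tilde N_\ell=\varepsilon_\ell+K(W_\ell-W_{\ell+1}),\qquad N_{\ell2}=W_\ell,\qquad N_{\ell k}=W_{\ell+1}+K^{-2}Z_{\ell k}\quad(k\ge3).$$

This is an invertible linear image of $(\varepsilon,W,Z)$, so Assumptions 2 and 3 hold.

**Means.** Choose $0<\Delta_1<\dots<\Delta_p$ with sum $r\Delta$, and set $y_{i1}=y_{r1}-\Delta_i$ for $i\le p$.

- If $d\ge3$, set $y_{\ell2}=\ell K$ for all $\ell$. For $k\ge3$, set $y_{ik}=(r-i)K$ for $i\le p$, and $y_{rk}=rK$.
- If $d=2$, also require $\Delta_p-\Delta_1\le\delta_1$. Choose $y_{12}<\dots<y_{p2}\le y_{12}+\delta_2$, and set $y_{r2}=y_{p2}+K$.

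For $K>\delta_2$, Assumption 1 holds and $\mathcal P=\mathcal P(\delta)=\{1,\dots,p\}$. Let

$$\tau(x)=\frac1r\sum_{\ell}\tilde x_\ell=\frac1r\sum_{i\le p}(x_{i1}-x_{r1}),$$

so that $\tau(y)=-\Delta$. We use two facts.

- (A) If $x_{i1}\ge x_{r1}$ for all $i\le p$, then $x\in\mathcal E$.
- (B) If $x\in\mathcal E$ and $|x_{\ell k}-y_{\ell k}|<K/2$ for all $\ell$ and all $k\ge2$, then $\tau(x)\ge0$.

Fact (A) describes a false inclusion of system $r$. For (B), note that system $r$ is then worse than every other system on each objective $k\ge2$. Exclusion of one Pareto system by another is impossible if $d\ge3$, and is not counted if $d=2$. The error must therefore be an inclusion of $r$ with $x_{r1}\le x_{i1}$ for all $i$.

**Proof of (a).** Given a nested design, order the systems so that each group used is an initial segment. Let $v'$ assign $v_m$ to the $m$th system in this order. With $\Delta_r=0$, the numbers $\Delta_\ell-v'_\ell$ sum to zero. So there is a unique $t\in\mathbb R^r$ with $t_1=0$ and $t_\ell-t_{\ell+1}=\Delta_\ell-v'_\ell$ for all $\ell$. Its norm is bounded independently of $K$ and of the design.

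Let $u$ be the value of $N$ at $(\varepsilon,W,Z)=(v',t/K,0)$. Then $u_{i1}=\Delta_i$ for $i\le p$ and $u_{r1}=0$, so $y+u\in\mathcal E$ by (A). The vector $N_S$ is a linear image of $(\varepsilon_S,W,Z)$. By (1), independence, exchangeability, and (9), every group used satisfies

$$\Lambda_S^*(u_S)\le\zeta|S|+\frac{\|t\|^2}{2K^2}.$$

Theorem 1(ii) gives $z^c\le\zeta+O(K^{-2})$.

**Proof of (b) and (c).** For (b), use the groups $S_\ell=\{\ell,\dots,\ell+b\}$ of size $g=b+1$, and the linear functionals

$$f_\ell(x)=\frac1b\big[\tilde x_\ell+\dots+\tilde x_{\ell+b-1}-K(x_{\ell2}-x_{\ell+b,2})\big].$$

For (c), use $S_\ell=\{\ell\}$ with $g=b=1$, and $f_\ell(x)=\tilde x_\ell-K(x_{\ell2}-x_{\ell3})$. In both cases $f_\ell$ depends only on $x_{S_\ell}$. Put $f_0=\tau-r^{-1}\sum_{\ell=1}^rf_\ell$.

In case (b), $f_\ell(N)=(\varepsilon_\ell+\dots+\varepsilon_{\ell+b-1})/b$ and $f_0=0$. In case (c), $f_\ell(N)=\varepsilon_\ell+Z_{\ell3}/K$ and $f_0(N)=-(rK)^{-1}\sum_\ell Z_{\ell3}$.

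Fix $\gamma\in(0,1)$. Take $\beta_{S_\ell}=(1-\gamma)/(rg)$ and $\beta_{[r]}=\gamma/r$, and set

$$\hat\tau=\frac1r\sum_{\ell=1}^rf_\ell(\bar Y_{S_\ell})+f_0(\bar Y_{[r]}).$$

Obtain $\hat Y$ from $\bar Y_{[r]}$ by changing the first objective of system 1 so that $\tau(\hat Y)=\hat\tau$. This is a linear unbiased estimator.

The error $\hat\tau+\Delta$ is the average of $(1-\gamma)n/g+O(1)$ independent copies of $\bar\varepsilon_b$, plus a centered normal term of variance $O(1/(nK^2))$. By (B), a misclassification requires one of three events:

1. the average is at least $(1-\gamma)\Delta$;
2. the normal term is at least $\gamma\Delta$;
3. a coordinate of $\bar Y_{[r]}$ with $k\ge2$ deviates from its mean by at least $K/2$.

The rates of the last two events tend to infinity with $K$. Chernoff's bound for the first gives

$$\liminf_{K\to\infty} z^*\ge\frac{1-\gamma}g\,\Lambda^*_{\bar\varepsilon_b}((1-\gamma)\Delta).$$

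Let $\gamma\downarrow0$ and use lower semicontinuity. ∎

*Proof of equality in Theorem 2(i).* Let $\varepsilon_\ell=Ts_\ell$, where $T$ is exponential with mean one and the $s_\ell$ are independent uniform signs, independent of $T$. The cumulant generating function of $(\varepsilon_1,\dots,\varepsilon_m)$ is nonnegative, and it is finite exactly when $\sum_\ell|\theta_\ell|<1$. Hence the left side of (9) is at most $\max_{\ell\le m}|v_\ell|$.

Take $v_m=2\Delta m/(r+1)$. These numbers average to $\Delta$, and (9) holds with $\zeta=2\Delta/(r+1)$. The variable $\varepsilon_1$ has the Laplace distribution, so $\Lambda^*_{\varepsilon_1}(\Delta)\ge\theta\Delta+\ln(1-\theta^2)$ for $0<\theta<1$. Parts (a) and (c) of Lemma 2 give

$$L\ge\frac{r+1}2\Big(\theta+\frac{\ln(1-\theta^2)}\Delta\Big).$$

Let $\Delta\to\infty$, and then let $\theta\uparrow1$. ∎

*Proof of Theorem 2(iii).* Let $\varepsilon$ be normal with covariance $I+\rho\mathbf 1\mathbf 1^\top$, where $\rho=b^{-2}$. Apply Gram–Schmidt to $\varepsilon_1,\dots,\varepsilon_r$ to obtain independent standard normals $\xi_1,\dots,\xi_r$. Choose their signs so that $\bar\varepsilon_r=\sum_ms_m\xi_m$ with all $s_m\ge0$. Since $\operatorname{Cov}(\bar\varepsilon_r,\varepsilon_\ell)=\rho+1/r$,

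$$s_1^2+\dots+s_m^2=\operatorname{Var}\mathrm E[\bar\varepsilon_r\mid\varepsilon_1,\dots,\varepsilon_m]=\Big(\rho+\frac1r\Big)^2\frac m{1+\rho m}.$$

Taking differences gives

$$s_m^2=\frac{(\rho+1/r)^2}{(1+\rho m)(1+\rho(m-1))}\ge\frac1{(b^2+m)^2}.$$

Therefore $\sigma:=\sum_ms_m\ge\ln(1+r/(b^2+1))$.

Let $v$ be the value of $\varepsilon$ at which every $\xi_m$ equals $1/\sigma$. Then $\Delta=1$, and (9) holds with equality for $\zeta=1/(2\sigma^2)$. Also $\operatorname{Var}\bar\varepsilon_b=(b+1)/b^2$, so $\Lambda^*_{\bar\varepsilon_b}(1)=b^2/(2(b+1))$. Since $b\le r-2$, parts (a) and (b) of Lemma 2 give $L_{\rm nor}\ge(b\sigma/(b+1))^2$. The asymptotic statement follows by comparison with Theorem 2(ii). ∎

The second example has $\ln r$ scales that contribute equally. The same mechanism produces the squared logarithm in the critical case of multilevel Monte Carlo (Giles 2008).

### 5.4 Two Objectives without an Indifference Zone

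We need a column selection lemma. Up to constants, it follows from the sparsification theorem of Cohen, Nelson, and Woodruff (2016). We give a direct proof by the barrier method of Batson, Spielman, and Srivastava (2012).

**Lemma 3** Let $W=\sum_fw_fw_f^\top$ be a finite sum, and let $D=\operatorname{tr}W(I+W)^{-1}$. There is a set $\mathcal J$ of at most $4D$ indices such that the projection $Q$ onto the orthogonal complement of $\operatorname{span}\{w_f:f\in\mathcal J\}$ satisfies $Q\preceq2(I+W)^{-1}$.

*Proof.* It suffices to obtain $\|QWQ\|\le1$, because then

$$\|(I+W)^{1/2}Q(I+W)^{1/2}\|=\|Q(I+W)Q\|\le2.$$

If $D\le1/2$, then $\|W\|\le1$ and we take $\mathcal J=\emptyset$. Otherwise let $m=\lfloor2D\rfloor+1\le4D$ and $\phi=m/2>D$. If there are at most $m$ vectors, take them all.

In the remaining case, let $\Gamma$ be the Gram matrix of the $w_f$, and let $H=(\Gamma+\eta I)^{-1}$. For small $\eta>0$, the conditions

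$$H\succ sI,\qquad\operatorname{tr}(H-sI)^{-1}<\phi\tag{10}$$

hold with $s=-1$. We claim that (10) is preserved when $s$ increases to $s'=s+1/\phi$ and a suitable index is deleted from the rows and columns of $H$.

Let $R=(H-sI)^{-1}$. Since $\|R\|<\phi$, the matrix $R'=(H-s'I)^{-1}$ is positive definite, and $R'=R+RR'/\phi$. Put $\psi=\operatorname{tr}RR'$. Then $\operatorname{tr}R'=\operatorname{tr}R+\psi/\phi$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}R'^2=\psi+\frac{\operatorname{tr}RR'^2}\phi\ge\psi+\frac{\psi^2}{\phi\operatorname{tr}R}=\psi\,\frac{\operatorname{tr}R'}{\operatorname{tr}R}.$$

By the Schur complement formula, deleting index $f$ from $H-s'I$ lowers the trace of its inverse by $(R'^2)_{ff}/R'_{ff}$. For some $f$ this amount is at least $\operatorname{tr}R'^2/\operatorname{tr}R'\ge\psi/\phi$. The new trace is then at most $\operatorname{tr}R$, which proves the claim.

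After $m$ steps we have $s=1$. Let $\mathcal J$ be the set of deleted indices. The inverse of the remaining principal submatrix is at most $I$, and it is the Schur complement of the $\mathcal J$ block in $\Gamma+\eta I$. Its quadratic form at $(x_f)_{f\notin\mathcal J}$ is

$$\min_{x_{\mathcal J}}\,x^\top(\Gamma+\eta I)x\ \ge\ \Big\|\sum_{f\notin\mathcal J}x_fQw_f\Big\|^2.$$

So the Gram matrix of the vectors $Qw_f$ has norm at most one. That is, $\|QWQ\|\le1$. ∎

*Proof of Theorem 2(iv).* Fix a design with $z=\bar z(\beta)>0$. Put $X_0=M(\beta)/(2z)$, so that $\operatorname{tr}X_0=1/z$. Index the polyhedra of Lemma 1 by $f$. Let $F_f$ be the preimage of the $f$th polyhedron under $h\mapsto y+Ah$, and let $S_f$ be the set of at most three systems that it constrains.

**Reduction to linear comparisons.** By Lemma 1 and (3), $h^\top X_0h\ge1$ on $F_f$. Let $h_f$ minimize this form on $F_f$, and put $c_f=X_0h_f/(h_f^\top X_0h_f)$. First-order optimality and the bound $h_f^\top X_0h_f\ge1$ give

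$$\langle c_f,h\rangle\ge1\ \text{ on }F_f,\qquad c_fc_f^\top\preceq X_0.\tag{11}$$

The set $F_f$ is invariant under translation by $V_{S_f}^\perp$. The first inequality in (11) therefore forces $c_f\in V_{S_f}$.

We now work in the span of the $c_f$. Let $X$ have the smallest trace among symmetric operators on this span that satisfy $X\succeq c_fc_f^\top$ for all $f$. (Covering problems of this kind also arise in private mean estimation; see Nikolov and Tang 2024.) The minimum is attained, $X$ is positive definite, and $\operatorname{tr}X\le1/z$ by (11).

The constraints can be written as the convex inequalities $c_f^\top X^{-1}c_f\le1$, and they are strictly feasible. The Karush–Kuhn–Tucker conditions give $\lambda_f\ge0$ with $I=\sum_f\lambda_fX^{-1}c_fc_f^\top X^{-1}$. Equivalently,

$$X^2=\sum_f\lambda_fc_fc_f^\top.$$

**The allocation.** For each $m\in\mathbb Z$, apply Lemma 3 to $w_f=2^m\sqrt{\lambda_f}\,c_f$, for which $W=4^mX^2$. Call the resulting set $\mathcal J_m$. It is empty for all sufficiently negative $m$. Let $a_\ell=2^{-m}$ for the smallest $m$ such that $\ell\in S_f$ for some $f\in\mathcal J_m$. Give all remaining systems positive weights whose total is at most an arbitrary $\eta>0$.

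Let $\chi(x)=x/(1+x^2)$. Since $\chi(x)\le\min(x,1/x)$, we have $\sum_{m\in\mathbb Z}\chi(2^mx)\le3$ for all $x>0$. With $\mu$ ranging over the eigenvalues of $X$,

$$\sum_\ell a_\ell\le\eta+3\sum_m2^{-m}|\mathcal J_m|\le\eta+12\sum_\mu\mu\sum_m\chi(2^m\mu)\le\eta+\frac{36}z.$$

**The rate.** For $2^m\le t<2^{m+1}$, the space $V_{\{\ell:1/a_\ell\le t\}}$ contains $c_{f'}$ for every $f'\in\mathcal J_m$. By (2) and Lemma 3, every $f$ satisfies

$$c_f^\top M^c(a)^{-1}c_f\le2\sum_m2^mc_f^\top(I+4^mX^2)^{-1}c_f\le6\,c_f^\top X^{-1}c_f\le6 .$$

By (11) and the Cauchy–Schwarz inequality, $h^\top M^c(a)h\ge1/6$ on every $F_f$. Since $\mathcal E\subseteq\mathcal E'$, normalizing $a$ in (3) gives

$$z^c\ge\frac1{12(\eta+36/z)}.$$

Let $\eta\downarrow0$ to obtain $z^c\ge z/432$, and take the supremum over $\beta$. ∎

## 6 CONCLUDING REMARKS

With independent sampling, a static plan for Pareto set selection is just an allocation vector. With shared seeds, an allocation vector on one common sequence remains optimal up to a constant factor for normal output with two objectives and no indifference zone. A third objective, or an indifference zone, allows false inclusion to depend on many systems at once. The worst-case loss for normal output is then asymptotic to $\ln^2r$. For general light-tailed output with at least three objectives, it is exactly $(r+1)/2$.

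These results concern static designs and linear unbiased estimators chosen with knowledge of the output distribution. In particular, GLS uses $\Sigma$. We have not given a sequential procedure that learns the design, or an efficient algorithm for Problem Q. The constant $432$ is not optimized, and the exact worst-case ratio for non-normal output with two objectives is left open.
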